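\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rev}{\mathrm{Rev}}

\begin{document}
\title{\textbf{Selling Indices on a Network:\\ Two Variables versus Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Do, Han and Li (2024) show that a monopolist who sells data on one Gaussian variable, to buyers who share signals on a network, should serve a \emph{maximum independent set} when the prior is noisy enough. We ask whether this survives when the database has $d$ variables and different buyers can be sold different \emph{indices}, meaning averages of the variables with nonnegative weights. Precision remains common and errors remain independent. With two variables, selling the whole database to a maximum independent set is exactly optimal on every network, once the prior precision is below a threshold that depends on the network and the cost. With three variables, that policy can lose an unbounded factor. For any prior and cost and all large $n$, there is a network of $n$ buyers on which selling one index to everyone earns at least $(\log n)^{1/7}$ times as much as serving any independent set. The proof constructs graphs with vanishing independence ratio whose complements have real minrank at most three. On perfect networks with a noisy prior, the maximum independent set is optimal for every $d$.
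\end{abstract}

\section{Introduction}

A commercial database rarely holds a single number. A vendor that tracks prices in several sectors can sell access to all its series, but it can also sell a sector average to one client and a differently weighted basket to another. The usual explanation for such variety is that clients have different needs.

Sharing among clients suggests another explanation. A buyer pays little for a number that a colleague will pass on to him. He may pay a great deal for a number that he cannot compute from those his colleagues hold. A vendor facing identical buyers might therefore differentiate her products only to limit free riding.

Do, Han and Li (2024) study the sale of data to buyers who observe their neighbors' signals. Their state is one-dimensional, so there is nothing to differentiate, and the seller's remedy is exclusion. If the prior is noisy enough, she serves a largest set of mutually unlinked buyers. This paper asks how much that conclusion owes to the database having one variable. We keep their Gaussian prior, quadratic loss, independent errors and common precision. We let the state have $d$ coordinates, and we let the seller choose which indices each buyer receives, an index being an average of the coordinates with nonnegative weights.

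The answer changes between two variables and three. With two variables, differentiation gains nothing. On every network, selling the whole database to a maximum independent set is exactly optimal once the prior is sufficiently noisy (Theorem~\ref{thm:two}). With three variables, the gain has no bound. There are networks in which every independent set holds a vanishing share of the buyers, and yet the seller charges every buyer almost the full value of one variable (Theorem~\ref{thm:three}). These networks are specially constructed. On perfect networks, which include trees and core-periphery networks, exclusion is optimal under a noisy prior however many variables there are (Theorem~\ref{thm:perfect}).

The threshold has a geometric source. When signals are precise, a buyer pays for his index only if it lies outside the span of his neighbors' indices. In the plane, two different indices span everything, so all his neighbors must hold the same one. In three dimensions they may hold any number of different indices, provided that these lie in a plane. We show that this freedom is worth an unbounded factor. We also show that with two variables the seller cannot imitate it by using imprecise data or nearly identical indices.

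\subsection{Related Literature}

The paper draws on three streams of work. The first concerns the sale of information that leaks. Admati and Pfleiderer (1986) study leakage through market prices, and Ali, Chen-Zion and Lillethun (2020) study resale. Bramoull\'e and Kranton (2007) connect free riding on networks with independent sets. The closest paper is Do, Han and Li (2024), whose model is our case $d=1$. Li et al.\ (2025) study the sale of multidimensional Gaussian data to a buyer who privately knows which direction matters to him. Our buyers have identical, known preferences, so screening plays no role.

The second stream concerns the minrank of a graph (Haemers, 1979; Peeters, 1996). Vectors in $\R^d$, each outside the span of its neighbors' vectors, exist exactly when the complement of the network has real minrank at most $d$. Engineers use the same device to align interference (Jafar, 2014). It is known that such vectors exist in the plane only for bipartite networks (see Chawin and Haviv, 2023). This fact is the noiseless skeleton of Theorem~\ref{thm:two}. The theorem must also cover every finite precision, where any served buyer pays something and signals can be complements.

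The third stream separates minrank from the size of independent sets. Alon (1998) obtains very large gaps in growing dimension. Blasiak, Kleinberg and Lubetzky (2010) obtain a polynomial gap in dimension three, but over finite fields, whereas indices need real weights. Over the reals, local colorings give three-dimensional examples with unbounded chromatic number (Erd\H{o}s et al., 1986; Shanmugam, Dimakis and Langberg, 2013). Those graphs have an independent set containing a third of the nodes (K\"orner, Pilotto and Simonyi, 2005), so the construction gives our seller no gain. Closest to our construction is a density theorem of Davies (2023) for the graphs on $\Z^3$ defined by $(x-x')^2+(y-y')^2-(z-z')^2=c$. The difference of the two sides is a matrix of rank at most five, so his theorem yields an unbounded gap in real dimension five. Proposition~\ref{prop:graph} obtains an unbounded gap in real dimension three, the least possible. To our knowledge this is new.

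\section{Model}

A monopolist faces buyers $N=\{1,\dots,n\}$ on an undirected network $G$. The neighbors of $i$ form the set $N_i$, which does not contain $i$. We write $m=\alpha(G)$ for the largest size of an independent set, that is, of a set with no link inside it.

The state is $\theta\sim\mathcal N(0,I/z_0)$ in $\R^d$, where $z_0>0$. Buyer $i$ chooses $a_i\in\R^d$ and receives $-|a_i-\theta|^2$ less his payment.

An \emph{index} is a statistic $u\cdot\theta$, where $u\ne0$ has nonnegative entries. A \emph{package} is a list of indices, which we identify with the subspace $V\subseteq\R^d$ spanned by their weight vectors. Thus $V=\R^d$ is the whole database and $V=\{0\}$ is exclusion. The seller collects data of precision $z>0$ at cost $\gamma z$ per variable, where $\gamma>0$. A buyer with package $V_i$ obtains the signal
\[
s_i=P_i(\theta+\epsilon_i),\qquad \epsilon_i\sim\mathcal N(0,I/z),
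\]
where $P_i$ is the orthogonal projection onto $V_i$. The errors are independent of each other and of $\theta$. Events unfold in four steps.
\begin{itemize}
\item[(1)] The seller publicly announces a contract $C=(z,(V_i,p_i)_{i\in N})$, where $p_i$ is the price for buyer $i$.
\item[(2)] The buyers simultaneously accept or reject.
\item[(3)] The signal of each accepting buyer is seen by him and by his neighbors.
\item[(4)] The buyers act.
\end{itemize}
Following Do, Han and Li (2024), we let the seller choose among contracts under which acceptance by all is an equilibrium. Her profit is $\sum_i p_i-d\gamma z$, and $\Pi$ denotes its supremum. The \emph{target} of a contract is $M(C)=\{i:V_i\ne\{0\}\}$.

\section{Analysis}

\subsection{Buyer Behavior}

Throughout, we put
\[
t=\frac{z}{z_0},\qquad \phi(t)=\frac{t}{1+t},\qquad S_i=\sum_{j\in N_i}P_j .
\]

\begin{lemma}\label{lem:price}
If the other buyers accept, buyer $i$ is willing to accept exactly when $p_i\le\bar p_i$, where
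\[
z_0\,\bar p_i=\tr(I+tS_i)^{-1}-\tr(I+tS_i+tP_i)^{-1}.
\]
\end{lemma}

The seller's problem is therefore to choose the packages and the precision. We call $\Rev=\sum_i\bar p_i$ the revenue of that choice.

A buyer with no served neighbor pays $\phi(t)/z_0$ per dimension of his package. Hence a contract with an independent target earns less than $dm/z_0$. If $z_0<\sqrt{m/\gamma}$, the best such contract sells the whole database to a maximum independent set, with
\[
z=\sqrt{\frac m\gamma}-z_0,\qquad p_i=d\left(\frac1{z_0}-\sqrt{\frac\gamma m}\right).
\]
We call it the \emph{exclusive contract}. Its profit is
\begin{equation}\label{eq:bench}
\Pi^o=\max_{z>0}\left\{\frac{dm}{z_0}\,\phi\!\left(\frac z{z_0}\right)-d\gamma z\right\}
=\frac{dm}{z_0}\left(1-z_0\sqrt{\frac\gamma m}\right)^2 .
\end{equation}
For $d=1$, Do, Han and Li (2024, Theorem 1 and Remark 1) show that it is optimal on every network when $z_0<1/(4\sqrt\gamma)$.

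\begin{example}
Let $d=2$ and take two linked buyers. If one is sold $\theta_1$ and the other $\theta_2$, each pays $\phi(t)/z_0$, which only ties with selling both variables to one of them. In general, when every package is a set of raw variables, profit is a sum of $d$ one-variable profits. Anything that is new in higher dimension must come from indices that mix variables.
\end{example}

\subsection{Optimal Contract on Perfect Networks}

A group of mutually linked buyers, or clique, cannot be made to pay for the database more than once. This gives a bound that holds in every dimension.

\begin{definition}
The \emph{fractional independence number} $\alpha^*(G)$ is the maximum of $\sum_i y_i$ over vectors $y\ge0$ whose sum over each clique is at most one.
\end{definition}

\begin{proposition}\label{prop:clique}
For all packages and precisions, $z_0\Rev\le d\,\alpha^*(G)\,\phi(\max\{t,1\})$.
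\end{proposition}

\begin{theorem}\label{thm:perfect}
If $\alpha^*(G)=\alpha(G)$ and $z_0<1/(4\sqrt\gamma)$, then the exclusive contract is optimal for every $d$.
\end{theorem}

The condition $\alpha^*(G)=\alpha(G)$ holds whenever $\alpha(G)$ cliques cover the buyers, and hence for all perfect graphs (Lov\'asz, 1972). Complete, bipartite and core-periphery networks are examples.

\subsection{Optimal Contract with Two Variables}

For a general network the clique bound is too weak, because $\alpha^*(G)$ can be far above $\alpha(G)$. With two variables, the independence number itself bounds revenue.

\begin{proposition}\label{prop:two}
Let $d=2$ and let $G$ be any network.
\begin{itemize}
\item[(i)] For all packages and all $t$, $z_0\Rev\le 2m\,\phi(nt)$.
\item[(ii)] There is $t_0=t_0(G)$ such that, for all packages and all $t\ge t_0$, $z_0\Rev\le 2m\,\phi(t)$.
\end{itemize}
\end{proposition}

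Part (ii) says that exclusion is unbeaten when the data are much more precise than the prior. Part (i) says that less precise data sacrifice a fixed share of $2m/z_0$. Under a noisy prior, the saving in cost cannot make up for this.

\begin{theorem}\label{thm:two}
Let $d=2$. For every network $G$ and every $\gamma>0$ there is $\bar z>0$ such that the exclusive contract is optimal whenever $z_0<\bar z$.
\end{theorem}

\begin{remark}\label{rem:sign}
Nonnegativity of the weights is needed only for Proposition~\ref{prop:two}(i). Suppose that negative weights are allowed, but that the seller must choose $z\ge\underline z$ for some fixed $0<\underline z<\sqrt{m/\gamma}$. Then $t\ge t_0$ for small $z_0$, and Theorem~\ref{thm:two} follows from part (ii) alone. We have not settled the case with negative weights and no such floor.
\end{remark}

\subsection{Profit with Three or More Variables}

We now turn to contracts that give one index to every buyer.

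\begin{definition}
Vectors $u_1,\dots,u_n\in\R^d$ \emph{separate} $G$ if $u_i\notin\operatorname{span}\{u_j:j\in N_i\}$ for every $i$. The network is \emph{$d$-separable} if such vectors exist.
\end{definition}

\begin{proposition}\label{prop:sep}
\begin{itemize}
\item[(i)] If $G$ is $d$-separable, then $\liminf_{z_0\to0}z_0\Pi\ge n$.
\item[(ii)] Suppose that $G$ is separated by nonnegative vectors in $\Z^3$ with $|u_i|^2\le W$. If each buyer $i$ is offered the index $u_i\cdot\theta$, then $z_0\bar p_i\ge1-27W^3/t$.
\end{itemize}
\end{proposition}

Under a noisy prior, differentiation thus beats exclusion on any $d$-separable network with $n>dm$. A configuration from quantum foundations supplies a small case with $d=3$.

\begin{example}\label{ex:yo}
The following vectors are due to Yu and Oh (2012), and the multiplicities are also standard in that literature. Attach three buyers to each of the three coordinate vectors and to each of the six face diagonals $(0,1,\pm1)$, $(1,0,\pm1)$, $(1,\pm1,0)$. Attach two buyers to each of the four space diagonals $(1,\pm1,\pm1)$. Link two buyers when their vectors are orthogonal. This network is 3-separable and has $n=35$.

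The first nine vectors split into three orthogonal triples, so an independent set that uses at most one space diagonal has at most $9+2$ buyers. Each face diagonal is orthogonal to exactly two space diagonals, and each pair arises once. A set that uses two space diagonals therefore has at most $4+3+3$ buyers, and a set that uses more has at most $8+3$. Hence $m\le11$. As $z_0\to0$, the seller can earn about $35/z_0$, while independent targets earn less than $33/z_0$.
\end{example}

Orthogonality can yield only a bounded gain, because the sphere splits into finitely many pieces that contain no orthogonal pair. Separation is a much weaker requirement, as the next result shows.

\begin{proposition}\label{prop:graph}
For every integer $k\ge2$ there is a network $G_k$ with $n_k=k^3((2k)!)^{15k+2}$ buyers such that
\[
\alpha(G_k)\le216\,k^{-1/3}\,n_k,
\]
and $G_k$ is separated by nonnegative vectors in $\Z^3$ with $|u_i|^2\le n_k$.
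\end{proposition}

Each buyer in $G_k$ has a point of the plane and a line that misses this point. Two buyers are linked when the point of each lies on the line of the other, as in Peeters (1996). The points give the indices, and separation is automatic. The difficulty is to choose the points and lines so that no large independent set exists. We place each line at one of $k$ very different scales of distance from its point, and we vary the divisibility of that distance along with its size.

\begin{theorem}\label{thm:three}
Fix $d\ge3$ and $\gamma>0$.
\begin{itemize}
\item[(i)] For every $K$ there is a network on which $\Pi>K\,\Pi^o$ for all sufficiently small $z_0$.
\item[(ii)] Fix any $z_0>0$. There are networks with $n$ buyers on which selling one index to every buyer earns at least $(1-o(1))\,n/z_0$ as $n\to\infty$. For all large $n$, this is at least $(\log n)^{1/7}$ times the profit of any contract with an independent target.
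\end{itemize}
\end{theorem}

With three variables, the gains from trade never exceed $3n/z_0$. On the networks of part (ii), exclusion captures a vanishing share of this amount, while differentiation captures about a third. Together with the one-variable theorem of Do, Han and Li (2024), Theorems~\ref{thm:two} and~\ref{thm:three} answer our question.

\begin{corollary}
The exclusive contract is optimal on each network for all sufficiently noisy priors if and only if $d\le2$.
\end{corollary}

\section{Conclusion}

We asked whether a seller can handle sharing among buyers better by differentiating her data than by excluding customers. With nonnegative index weights and a sufficiently noisy prior, she cannot if the database has two variables or if the network is perfect. With three variables she can, and on suitable networks her gain is arbitrarily large. Sharing alone can thus explain why identical buyers are sold different products.

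The results have limits. The threshold in Theorem~\ref{thm:two} comes from a compactness argument and is not explicit, and Remark~\ref{rem:sign} leaves one case of negative weights open. The networks of Theorem~\ref{thm:three} are enormous, and the gain that we establish in the small Example~\ref{ex:yo} is about six percent. We have not tried to optimize the exponent $1/7$, and we do not know whether the gain with three variables can be a power of $n$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Admati, A. and P. Pfleiderer (1986). A monopolistic market for information. \emph{Journal of Economic Theory} 39, 400--438.
\item Ali, S. N., A. Chen-Zion and E. Lillethun (2020). Reselling information. arXiv:2004.01788.
\item Alon, N. (1998). The Shannon capacity of a union. \emph{Combinatorica} 18, 301--310.
\item Alon, N. and J. Spencer (2016). \emph{The Probabilistic Method}. Wiley.
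\item Blasiak, A., R. Kleinberg and E. Lubetzky (2010). Index coding via linear programming. arXiv:1004.1379.
\item Bramoull\'e, Y. and R. Kranton (2007). Public goods in networks. \emph{Journal of Economic Theory} 135, 478--494.
\item Chawin, D. and I. Haviv (2023). Improved NP-hardness of approximation for orthogonality dimension and minrank. arXiv:2301.00732.
\item Davies, J. (2023). Chromatic number of spacetime. arXiv:2308.16885.
\item Do, J., L. Han and X. Li (2024). Information sale on network. arXiv:2404.05546.
\item Erd\H{o}s, P., Z. F\"uredi, A. Hajnal, P. Komj\'ath, V. R\"odl and \'A. Seress (1986). Coloring graphs with locally few colors. \emph{Discrete Mathematics} 59, 21--34.
\item Haemers, W. (1979). On some problems of Lov\'asz concerning the Shannon capacity of a graph. \emph{IEEE Transactions on Information Theory} 25, 231--232.
\item Jafar, S. A. (2014). Topological interference management through index coding. \emph{IEEE Transactions on Information Theory} 60, 529--568.
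\item K\"orner, J., C. Pilotto and G. Simonyi (2005). Local chromatic number and Sperner capacity. \emph{Journal of Combinatorial Theory B} 95, 101--117.
\item Li, A., R. Ravi, K. Singh, Z. Yi and W. Zhang (2025). How to sell high-dimensional data optimally. arXiv:2510.15214.
\item Lov\'asz, L. (1972). Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Mathematics} 2, 253--267.
\item Peeters, R. (1996). Orthogonal representations over finite fields and the chromatic number of graphs. \emph{Combinatorica} 16, 417--431.
\item Shanmugam, K., A. Dimakis and M. Langberg (2013). Local graph coloring and index coding. \emph{IEEE International Symposium on Information Theory}.
\item Yu, S. and C. H. Oh (2012). State-independent proof of Kochen-Specker theorem with 13 rays. \emph{Physical Review Letters} 108, 030402.
\end{list}

\section*{Appendix: Proofs}

\paragraph{Proof of Lemma \ref{lem:price}.}
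In an orthonormal basis of $V_j$, the signal $s_j$ consists of one observation of $u\cdot\theta$ for each basis vector $u$, with independent errors of precision $z$. After the signals of a set $J$ are seen, the posterior precision matrix is therefore $z_0I+z\sum_{j\in J}P_j$. The buyer chooses the posterior mean, and his expected loss is the trace of the inverse of this matrix. Compare $J=N_i$ with $J=N_i\cup\{i\}$. \qed

\bigskip
The upper bounds use two auxiliary lemmas. For $x,\sigma\ge0$ define
\[
\Psi(x,\sigma)=\frac1{1+\sigma}-\frac1{1+\sigma+x}=\frac{x}{(1+\sigma)(1+\sigma+x)} .
\]
This function is increasing in $x$ and nonincreasing in $\sigma$. The first lemma splits a package into one-dimensional \emph{items}.

\begin{lemma}\label{lem:items}
For each buyer $i$ there are an orthonormal basis $(u_a)$ of $V_i$ and unit vectors $(e_a)$, with $e_a\cdot u_a>0$ and $e_a\cdot u_b=0$ for $a\ne b$, such that
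\[
z_0\bar p_i=\sum_a\Psi(x_a,\sigma_a),\qquad x_a=t(e_a\cdot u_a)^2,\qquad\sigma_a=t\,e_a^\top S_ie_a .
\]
\end{lemma}

\begin{proof}
Let $A=I+tS_i$. Since $A$ is positive definite, $\R^d$ has a basis $e_1,\dots,e_d$ with $e_a^\top Ae_b=e_a^\top P_ie_b=0$ for $a\ne b$. Scale these vectors to unit length. For $B=A$ and for $B=A+tP_i$ we have $B^{-1}=\sum_ae_ae_a^\top/(e_a^\top Be_a)$, so $\tr B^{-1}=\sum_a1/(e_a^\top Be_a)$. Hence $z_0\bar p_i=\sum_a\Psi(t|P_ie_a|^2,\sigma_a)$. The vectors $P_ie_a$ are pairwise orthogonal and span $V_i$. Drop those that vanish and put $u_a=P_ie_a/|P_ie_a|$. Then $e_a\cdot u_a=|P_ie_a|$ and $e_a\cdot u_b=0$ for $a\ne b$.
\end{proof}

The second lemma adapts the probabilistic proof of the Caro--Wei bound (see Alon and Spencer, 2016).

\begin{lemma}\label{lem:order}
Let $\Gamma$ be a graph with linearly ordered nodes and $\alpha(\Gamma)\le m$. Let $\rho_a\ge0$, and let $\sigma_a$ be at least the sum of $\rho_b$ over the neighbors $b$ that precede $a$. Then, for every set $J$ of nodes,
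\[
\sum_a\Psi(\rho_a,\sigma_a)\le m-\frac{m-\alpha(\Gamma-J)}{1+\sum_{a\in J}\rho_a}\le m .
\]
\end{lemma}

\begin{proof}
Draw $\lambda$ from the exponential distribution with mean one. Given $\lambda$, mark the nodes independently, node $a$ with probability $1-\exp(-\lambda\rho_a)$. Any set $J'$ is then entirely unmarked with probability $1/(1+\sum_{a\in J'}\rho_a)$. Let $Y$ consist of the marked nodes that have no earlier marked neighbor. It is an independent set. If $\sigma'_a$ is the sum of $\rho_b$ over the earlier neighbors of $a$, then $\Pr(a\in Y)=\Psi(\rho_a,\sigma_a')\ge\Psi(\rho_a,\sigma_a)$. Finally, $|Y|\le m$ always, and $|Y|\le\alpha(\Gamma-J)$ when $J$ is unmarked. Take expectations.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:clique}.}
Let $\bar t=\max\{t,1\}$. For $0<x\le\bar t$ and $\sigma\ge0$,
\[
(1+1/\bar t\,)(x+\sigma)\le1+x+2\sigma\le(1+\sigma)(1+\sigma+x),
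\]
and so $\Psi(x,\sigma)\le\phi(\bar t\,)\,x/(x+\sigma)$.

Fix a clique $K$. Let $T=\sum_{j\in K}P_j$, with pseudoinverse $T^+$. For an item $a$ of a buyer $i\in K$,
\[
x_a+\sigma_a=t\,e_a^\top(P_i+S_i)e_a\ge t\,e_a^\top Te_a .
\]
Since $u_a$ lies in the range of $T$, Cauchy--Schwarz gives $(e_a\cdot u_a)^2\le(e_a^\top Te_a)(u_a^\top T^+u_a)$. Thus $x_a/(x_a+\sigma_a)\le u_a^\top T^+u_a$. Summing over all items of all buyers in $K$ gives
\[
z_0\sum_{i\in K}\bar p_i\le\phi(\bar t\,)\tr(TT^+)\le d\,\phi(\bar t\,).
\]
So the vector $y_i=z_0\bar p_i/(d\phi(\bar t\,))$ is feasible in the definition of $\alpha^*(G)$. \qed

\paragraph{Proof of Theorem \ref{thm:perfect}.}
If $t\ge1$, Proposition~\ref{prop:clique} and \eqref{eq:bench} bound the profit by $\Pi^o$. If $t<1$, the profit is at most $dm/(2z_0)$, whereas $z_0\sqrt{\gamma/m}<1/4$ gives $\Pi^o>9dm/(16z_0)$. \qed

\paragraph{Proof of Proposition \ref{prop:two}(i).}
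Discard the buyers who are not served. Put
\[
e(\omega)=(-\sin\omega,\cos\omega),\qquad F_j(\omega)=t\,e(\omega)^\top P_j\,e(\omega),\qquad\sigma_i(\omega)=\sum_{j\in N_i}F_j(\omega).
\]
If $V_j=\R^2$, then $F_j=t$, and we set $F_j^+=F_j^-=t$. Otherwise $V_j$ is spanned by $(\cos\nu_j,\sin\nu_j)$ for some $\nu_j\in[0,\pi/2]$, and $F_j(\omega)=t\sin^2(\omega-\nu_j)$. We then set $F_j^+=F_j\mathbf 1\{\omega\ge\nu_j\}$ and $F_j^-=F_j\mathbf 1\{\omega\le\nu_j\}$. In both cases, on $[0,\pi/2]$, the function $F_j^+$ is nondecreasing, $F_j^-$ is nonincreasing, and $F_j^\pm\le F_j\le t$.

We claim that each buyer has angles $\omega_i^+,\omega_i^-\in[0,\pi/2]$ with
\begin{equation}\label{eq:split}
z_0\bar p_i\le\Psi\big(F_i^+(\omega_i^+),\sigma_i(\omega_i^+)\big)+\Psi\big(F_i^-(\omega_i^-),\sigma_i(\omega_i^-)\big).
\end{equation}
Note that the vectors $\pm e(\omega)$ with $\omega\in[0,\pi/2]$ are exactly the unit vectors whose coordinates have a nonpositive product.

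Suppose first that $V_i=\R^2$, and let $\lambda_1\le\lambda_2$ be the eigenvalues of $S_i$. Then
\[
z_0\bar p_i=\Psi(t,t\lambda_1)+\Psi(t,t\lambda_2)\le2\Psi(t,t\lambda_1).
\]
The off-diagonal entry of $S_i$ is nonnegative, so its quadratic form is minimized on the unit circle at some $e(\omega)$ with $\omega\in[0,\pi/2]$. Take $\omega_i^+=\omega_i^-=\omega$.

Suppose next that $V_i$ is spanned by a unit vector $u=(u_1,u_2)\ge0$. Let $A=I+tS_i$ and $w=A^{-1}u$. The Sherman--Morrison formula gives
\[
z_0\bar p_i=\frac{t|w|^2}{1+t\,u\cdot w}.
\]
If $w_1w_2\le0$, write $w/|w|=\pm e(\omega)$ with $\omega\in[0,\pi/2]$. Then $1+\sigma_i(\omega)=(u\cdot w)/|w|^2$ and $F_i(\omega)=t(u\cdot w)^2/|w|^2$, so $z_0\bar p_i=\Psi(F_i(\omega),\sigma_i(\omega))$. One of $F_i^\pm(\omega)$ equals $F_i(\omega)$, so we may take $\omega_i^+=\omega_i^-=\omega$.

If $w_1w_2>0$, both coordinates are positive, because $u\cdot w>0$. Since $A_{12}\ge0$, the equation $Aw=u$ gives $w_h\le u_h/A_{hh}$ for $h=1,2$. Therefore
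\[
z_0\bar p_i\le\sum_{h=1}^2\frac{tw_h^2}{1+tu_hw_h}\le\sum_{h=1}^2\Psi(tu_h^2,A_{hh}-1),
\]
where the second step uses that each summand increases in $w_h$. This is \eqref{eq:split} with $\omega_i^+=\pi/2$ and $\omega_i^-=0$. The claim is proved.

Now order the buyers by increasing $\omega_i^+$, and let $\rho_i=F_i^+(\omega_i^+)$. If $j$ precedes $i$, then $F_j(\omega_i^+)\ge F_j^+(\omega_i^+)\ge\rho_j$. So Lemma~\ref{lem:order} applies. Taking $J$ to be the set of all served buyers, we find that the first terms in \eqref{eq:split} sum to at most $m-m/(1+nt)=m\phi(nt)$. Ordering by decreasing $\omega_i^-$ gives the same bound for the second terms. \qed

\paragraph{Proof of Proposition \ref{prop:two}(ii).}
This proof allows arbitrary subspaces as packages. Split every package into items by Lemma~\ref{lem:items}. Link two items, written $a\sim b$, if they have the same owner or their owners are linked. The graph of items has independence number at most $m$, and
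\[
z_0\Rev=\sum_a\Psi(x_a,\sigma_a),\qquad\sigma_a=t\sum_{b\sim a}(e_a\cdot u_b)^2 .
\]
Suppose that the statement is false. Then there is a sequence of choices with $t\to\infty$ and
\begin{equation}\label{eq:contra}
\sum_a\Psi(x_a,\sigma_a)>2m\phi(t)>2m-2m/t .
\end{equation}
Each term is at most $\phi(t)$, so there are more than $2m$ items. Pass to a subsequence along which the graph of items is fixed, $u_a\to\bar u_a$ and $e_a\to\bar e_a$. Call $a$ \emph{clean} if $\bar e_a\cdot\bar u_b=0$ for all $b\sim a$. Call it \emph{valuable} if it is clean and $\bar e_a\cdot\bar u_a\ne0$.

\medskip
\emph{Step 1: at least $2m$ items are valuable.}
Rotate the plane so that no $\bar u_a$ is horizontal. Up to sign, write $u_a=(\cos\nu_a,\sin\nu_a)$ and $e_a=(-\sin\omega_a,\cos\omega_a)$ with $\nu_a,\omega_a\in[0,\pi)$. Put $F_a(\omega)=t\sin^2(\omega-\nu_a)$. Then $x_a=F_a(\omega_a)$ and $\sigma_a=\sum_{b\sim a}F_b(\omega_a)$. For some $c>0$ we eventually have $F_a(0)=F_a(\pi)\ge ct$ for all $a$.

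Let $\rho_a=\min\{x_a,F_a(0)\}$. Replacing $x_a$ by $\rho_a$ lowers $\Psi(x_a,\sigma_a)$ by at most $1/(1+ct)$. An item that is not clean has $\sigma_a$ of order $t$, so it contributes $O(1/t)$. Hence \eqref{eq:contra} gives
\begin{equation}\label{eq:clean}
\sum_{a\text{ clean}}\Psi(\rho_a,\sigma_a)\ge2m-O(1/t).
\end{equation}

Divide the clean items into two classes, according to whether $\omega_a\le\nu_a$ or $\omega_a>\nu_a$. Along a further subsequence the classes are fixed. Order the first class by decreasing $\omega_a$ and the second by increasing $\omega_a$. If $b$ precedes $a$ in a class, then either $0\le\omega_a\le\omega_b\le\nu_b$ or $\nu_b\le\omega_b\le\omega_a\le\pi$. The function $\sqrt{F_b}$ is concave on $[0,\nu_b]$ and on $[\nu_b,\pi]$, so in both cases $F_b(\omega_a)\ge\rho_b$. Thus Lemma~\ref{lem:order} applies to each class, and each contributes at most $m$ to \eqref{eq:clean}.

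Suppose that some class has fewer than $m$ valuable items, and let $J$ be the set of its other items. Every $a\in J$ has $\rho_a\le x_a=o(t)$. By Lemma~\ref{lem:order}, this class contributes at most $m-\eta$, where $\eta=1/(1+\sum_{a\in J}\rho_a)$. Since $t\eta\to\infty$, this contradicts \eqref{eq:clean}.

\medskip
\emph{Step 2: a contradiction.}
Let $U_a$ be the line spanned by $\bar u_a$, and let $L_a$ be the line through the origin orthogonal to $\bar e_a$. A valuable item has $L_a\ne U_a$, and $L_a=U_b$ for every $b\sim a$. Take any linear order on these finitely many lines, and split the valuable items into
\[
X_1=\{a:L_a<U_a\},\qquad X_2=\{a:L_a>U_a\}.
\]
Linked valuable items satisfy $(L_a,U_a)=(U_b,L_b)$, so both sets are independent. By Step 1, each has exactly $m$ members, whichever order we took. As there are more than $2m$ items, some item $b$ is not valuable. Choose an order in which $U_b$ comes first. Every valuable neighbor $a$ of $b$ has $L_a=U_b$, and so belongs to $X_1$. Then $X_2\cup\{b\}$ is an independent set of size $m+1$, which is impossible. \qed

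\paragraph{Proof of Theorem \ref{thm:two}.}
Let $z_0<\sqrt{m/\gamma}$. If $t\ge t_0$, the profit is at most $\Pi^o$ by Proposition~\ref{prop:two}(ii) and \eqref{eq:bench}. If $t<t_0$, it is at most $2m\phi(nt_0)/z_0$ by Proposition~\ref{prop:two}(i). This is below $\Pi^o$ as soon as $(1-z_0\sqrt{\gamma/m})^2>\phi(nt_0)$, which holds for all small $z_0$. \qed

\paragraph{Proof of Proposition \ref{prop:sep}.}
(i) Separation is preserved by invertible linear maps and by changing the signs of individual vectors. We may therefore make all first coordinates positive, and then add a large multiple of the first coordinate to each of the others. The vectors are now nonnegative. Offer buyer $i$ the index $u_i\cdot\theta$. Let $T=S_i+P_i$, and let $\lambda$ be its least positive eigenvalue. Separation gives $\dim\ker S_i=\dim\ker T+1$, so
\begin{equation}\label{eq:low}
z_0\bar p_i\ge\dim\ker S_i-\dim\ker T-\frac{\operatorname{rank}T}{t\lambda}=1-\frac{\operatorname{rank}T}{t\lambda}.
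\end{equation}
Fix $z=1$ and let $z_0\to0$.

(ii) From the vectors of $i$ and his neighbors, choose a basis of the range of $T$, and make it the columns of a matrix $B$. Then $T\succeq BB^\top/W$, and the two matrices have the same range. The matrix $B^\top B$ has order at most three, a positive integer determinant, and eigenvalues at most $3W$. Its least eigenvalue is thus at least $(3W)^{-2}$. Hence $\lambda\ge1/(9W^3)$, and \eqref{eq:low} gives the claim. \qed

\bigskip
For the construction, fix $k\ge2$ and put
\[
D=(2k)!,\qquad Q=D^2,\qquad R=D^5,\qquad\mathcal R_l=\{jQ^{k-l}:j=1,\dots,R^l\}\quad(l=1,\dots,k).
\]
In the averages below, $\tau$ is uniform on $\{\pm1,\dots,\pm k\}$, $l$ is uniform on $\{1,\dots,k\}$, and $r,r'$ are uniform on $\mathcal R_l$. The next lemma says that the $2k$ shifts $Dr/\tau$, although determined by the single number $r$, average functions almost as independent shifts would. Its proof uses the standard Fourier dichotomy between frequencies that are close to a rational with small denominator and those that are not. Factorials serve a similar purpose in Davies (2023).

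\begin{lemma}\label{lem:avg}
Let $f_\tau:\Z\to\R$ be finitely supported functions, let $\bar f=\E_\tau f_\tau$, and let $g_l(v)=\E_{r'}\bar f(v+r')$. Then
\[
\E_l\,\E_r\sum_{v\in\Z}\Big(\E_\tau f_\tau(v+Dr/\tau)-g_l(v)\Big)^2\le\frac8k\,\E_\tau\sum_{v\in\Z}f_\tau(v)^2 .
\]
\end{lemma}

\begin{proof}
Write $\chi(\xi)=\exp(2\pi\mathrm i\xi)$ and $\mu_l(\xi)=\E_r\chi(r\xi)$, and let $\|\cdot\|$ denote distance to the nearest integer. The numbers $c_\tau=D/\tau$ are distinct integers. For $\tau\ne\tau'$, the difference $c_\tau-c_{\tau'}$ divides $D(\tau'-\tau)$, and hence divides $Q$.

Fix $\xi\in[0,1)$. Let $b_\tau=\sum_vf_\tau(v)\chi(-v\xi)$ and $\beta=\E_\tau|b_\tau|^2$. By Parseval's identity, it suffices to show that $\E_l\Delta_l\le8\beta/k$, where
\[
\Delta_l=\E_r\Big|\E_\tau\,b_\tau\big(\chi(c_\tau r\xi)-\mu_l(\xi)\big)\Big|^2 .
\]
We always have $\Delta_l\le4\beta$. It is therefore enough to show that $\Delta_l\le4\beta/k$ for all but at most one $l$.

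Call $l$ \emph{mixing} if $|\mu_l(c\xi)|\le1/k$ for every divisor $c$ of $Q$. For such $l$, separating the terms with $\tau=\tau'$ gives
\[
\E_r\big|\E_\tau b_\tau\chi(c_\tau r\xi)\big|^2=\E_{\tau,\tau'}\,b_\tau\overline{b_{\tau'}}\,\mu_l\big((c_\tau-c_{\tau'})\xi\big)\le\frac\beta{2k}+\frac\beta k .
\]
Also $|\mu_l(\xi)\,\E_\tau b_\tau|^2\le\beta/k^2$. Hence $\Delta_l\le3\beta/k+2\beta/k^2\le4\beta/k$.

If some level is not mixing, let $l^*$ be the largest such level, with witness $c$. Summing a geometric series gives
\[
\|cQ^{k-l^*}\xi\|<\frac{k}{2R^{l^*}} .
\]
Let $l<l^*$. Every $r\in\mathcal R_l$ is an integer multiple of $cQ^{k-l^*}$, and the multiplier is at most $R^lQ^{l^*-l}$ in absolute value. Thus
\[
\|r\xi\|\le\frac k2\left(\frac QR\right)^{l^*-l}\le\frac k{2D^3}.
\]
Both $\chi(c_\tau r\xi)$ and $\mu_l(\xi)$ are then within $\pi k/D^2$ of $1$. They differ by at most $2\pi k/D^2\le1/k$, so $\Delta_l\le\beta/k^2$. Only $l^*$ can be exceptional.
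\end{proof}

\paragraph{Proof of Proposition \ref{prop:graph}.}
Let $H=DR^k$, and let $\Omega$ be the set of integer triples $(x,y,v)$ with $1\le x\le k$, $1\le y\le kH$ and $1\le v\le H$. For each $(x,y,v)\in\Omega$, each level $l$ and each $r\in\mathcal R_l$, create $R^{k-l}$ buyers of type $(x,y,v,l,r)$. There are $|\Omega|\,kR^k=n_k$ buyers in all. For a uniformly random buyer, $(x,y,v)$ is uniform on $\Omega$ and independent of $(l,r)$, which is distributed as in Lemma~\ref{lem:avg}.

A buyer of this type has the point $(x,y)$ and the line
\[
\{(x+h,\;y+Dr+hv):h\in\R\}.
\]
The line misses the point, because $r>0$. Link two buyers when the point of each lies on the line of the other. Give the buyer the vector $(1,x,y)$, which is positive and has squared length at most $3k^2H^2\le n_k$. The linear form with coefficients $(y+Dr-xv,\;v,\;-1)$ vanishes on the vectors of all his neighbors and equals $Dr$ on his own. So these vectors separate $G_k$.

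Let $X$ be an independent set, and let $\delta=k^{-1/3}$. For each $\tau$ define
\[
A_\tau=\{(x,y,v+Dr/\tau):\ X\text{ contains a buyer of type }(x,y,v,l,r)\}.
\]
If $(x,y,w)\in A_\tau$, then some member of $X$ has the point $(x,y)$ and a line through $(x+\tau,y+\tau w)$. If also $(x+\tau,y+\tau w,w)\in A_{-\tau}$, then another member has the point $(x+\tau,y+\tau w)$ and a line through $(x,y)$, and the two are linked. Therefore
\begin{equation}\label{eq:tour}
(x,y,w)\notin A_\tau\quad\text{or}\quad(x+\tau,y+\tau w,w)\notin A_{-\tau}.
\end{equation}
Since $|Dr/\tau|\le H$, each $A_\tau$ lies in the integer box $\Omega'=[1,k]\times[1,kH]\times[1-H,2H]$, which has $3|\Omega|$ elements. Let $f_\tau$ be the indicator of $A_\tau$ on $\Z^3$, and put
\[
\bar f=\E_\tau f_\tau,\qquad g_l(x,y,v)=\E_{r'}\bar f(x,y,v+r').
\]

\medskip
\emph{Step 1: $\bar f$ is rarely close to one.}
Let $B=\{\bar f\ge1-\delta\}\subseteq\Omega'$. Group the triples $(x,y,w)\in\Omega'$ by the value of $(w,\,y-xw)$. The first entry takes $3H$ values and the second at most $4kH$, so there are at most $12|\Omega|/k$ groups.

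Two distinct triples in a group have the form $(x,y,w)$ and $(x+\tau,y+\tau w,w)$ with $0<|\tau|<k$. Suppose that a group contains $b$ elements of $B$. By \eqref{eq:tour}, each pair of them yields an element of the pair and a value of $\tau$ such that the element lies outside $A_\tau$. The element and $\tau$ determine the pair. Each element of $B$ lies outside at most $2k\delta$ of the sets $A_\tau$. Hence $\binom b2\le2k\delta b$, so $b\le4k\delta+1$, and
\[
|B|\le(48\delta+12/k)\,|\Omega| .
\]

\medskip
\emph{Step 2: $g_l$ is rarely close to one.}
Let $B_l=\{g_l\ge1-\delta/2\}$. If $(x,y,v)\in B_l$, Markov's inequality applied to $1-\bar f$ shows that $(x,y,v+r')\in B$ for at least half of the values of $r'$. Summing over $B_l$ gives $|B_l|\le2|B|$. So the share of all buyers whose type has $(x,y,v)\in B_l$ is at most $96\delta+24/k$.

\medskip
\emph{Step 3: few other buyers belong to $X$.}
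A member of $X$ has $f_\tau(x,y,v+Dr/\tau)=1$ for every $\tau$. If his triple is not in $B_l$, it follows that
\begin{equation}\label{eq:gap}
\E_\tau f_\tau(x,y,v+Dr/\tau)-g_l(x,y,v)>\delta/2 .
\end{equation}
Apply Lemma~\ref{lem:avg} for each fixed $(x,y)$, and sum. Since $|A_\tau|\le3|\Omega|$, the mean square of the left side of \eqref{eq:gap} over all buyers is at most $24/k$. The share of buyers who satisfy \eqref{eq:gap} is thus at most $96/(k\delta^2)$. Altogether,
\[
\frac{|X|}{n_k}\le96\delta+\frac{24}k+\frac{96}{k\delta^2}\le216\,k^{-1/3}.
\]
This completes the proof. \qed

\paragraph{Proof of Theorem \ref{thm:three}.}
If $d>3$, give zero weight to all variables after the third. By Lemma~\ref{lem:price}, the prices are then the same as for $d=3$. Recall that an independent target earns less than $d\alpha(G)/z_0$.

(i) On $G_k$, Propositions~\ref{prop:sep}(i) and~\ref{prop:graph} give $\liminf_{z_0\to0}\Pi/\Pi^o\ge k^{1/3}/(216d)$. Take $k$ large.

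(ii) For large $n$, let $k$ be the largest integer with $n_k^5\le n$. Then $k\to\infty$ and $\log n<5\log n_{k+1}=O(k^2\log k)$, so $(\log n)^{1/7}=o(k^{1/3})$. Let $G$ consist of $\lfloor n/n_k\rfloor$ disjoint copies of $G_k$, with the remaining buyers isolated. Then
\[
\alpha(G)\le216\,k^{-1/3}n+n^{1/5}=o\big(n/(\log n)^{1/7}\big).
\]
Use the indices of Proposition~\ref{prop:graph} in each copy, sell $\theta_1$ to the isolated buyers, and set $z=z_0n_k^4$. By Proposition~\ref{prop:sep}(ii) with $W=n_k$, every buyer pays at least $(1-27/n_k)/z_0$. The cost is $d\gamma z_0n_k^4\le d\gamma z_0n^{4/5}$. The profit is therefore at least $(1-o(1))\,n/z_0$, which exceeds $(\log n)^{1/7}\,d\alpha(G)/z_0$ for all large $n$. \qed

\end{document}
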